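# Direct Time Encoding in Generic Shift-Invariant Spaces: Critical Firing Rate and Self-Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Behind periodic mixers and ideal low-pass filters, integrate-and-fire encoders can acquire a shift-invariant signal at any rate above its coefficient rate. We determine what one encoder achieves with no front end, for a Baire-generic tuple of $N$ continuous generators in the Wiener amalgam space. Recovery of all signals within the amplitude range is stable whenever the guaranteed firing rate is at least twice the coefficient rate. At every operating point below this rate, uniqueness fails on an open set of generators. For a given single generator with finitely many spectral zeros, a causal finite-length prefilter, chosen for the operating point, attains the same rate. If one zero is at the origin, no stable time-invariant prefilter guarantees a lower rate. Finally, above $2N+2$ guaranteed spikes per period, generic generators are self-synchronizing: given one reference time and a signal that never fades out, small interval errors do not accumulate. The low-pass architecture lacks this property. The stability constants are not explicit.

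**Index Terms**—Time encoding machine, integrate-and-fire, shift-invariant spaces, critical rate, quantization, timing recovery.

## I. Introduction

An integrate-and-fire time-encoding machine (IF-TEM) turns a waveform into spike times without a sampling clock [2]. A shift-invariant (SI) signal with $N$ generators and period $T$ has $N/T$ coefficients per unit time. The basic question is how much faster than this *coefficient rate* the encoder must fire.

Gontier and Vetterli [3] feed the signal straight into the encoder. Their sufficient rate grows with the generator bandwidth; see [4] for several generators. Naaman, Kvich and Eldar [1] remove this dependence with an analog front end related to [5], and reach any rate above $N/T$. In general this takes $N$ channels, ideal low-pass filters (LPFs), and mixers locked to the signal grid.

Their work leaves open what rate the bare encoder needs, and hence how much the mixers save. It also notes that interval errors add up when the firing times are rebuilt. Its quantization bound is conditional and concerns finite-energy signals.

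We make three contributions, all for the standard IF-TEM with constant bias and threshold.

1. For generic generators, the critical rate for stable recovery is exactly $2N/T$, regardless of bandwidth (Theorems 1 and 2).
2. For every single zero-mean generator with finitely many spectral zeros, the best rate guarantee available from time-invariant prefilters is exactly $2/T$ (Theorem 3). For these generators, the mixer of [1] saves a factor of two.
3. For generic generators, persistent signals and rates above $(2N+2)/T$, the intervals themselves correct timing drift. The worst-case error over an infinite record then falls by six decibels per bit (Theorem 4). After an LPF, it need not fall at all (Proposition 1).

Section II formulates the problem. Sections III and IV treat recovery and quantization, and Section V concludes. The longer proofs are in the Appendix.

## II. Background and Problem Formulation

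### A. Shift-Invariant Spaces

Let $W$ be the Banach space of continuous maps $\mathbf h:\mathbb R\to\mathbb R^N$ with
$$\|\mathbf h\|_W=\sum_k\sup_{[kT,(k+1)T]}|\mathbf h|<\infty .$$
We call $\mathbf h$ a generator and write $\mathbf H$ for its Fourier transform. A bounded sequence $a[k]\in\mathbb R^N$ defines the signal
$$x_a(t)=\sum_k a[k]\cdot\mathbf h(t-kT).$$
A *slice* of $W$ is a closed affine subspace obtained by prescribing $\mathbf H$ at finitely many real frequencies. Examples are $W$ itself and the zero-mean generators.

### B. Integrate-and-Fire Time-Encoding Machine

An *operating point* consists of a bias $b$, an amplitude bound $0<c<b$, a scale $\kappa>0$ and a threshold $\delta>0$. The signal $x_a$ is *admissible* if $|x_a|\le c$. A *firing sequence* $\Lambda=(t_n)_{n\in\mathbb Z}$ of $x_a$ satisfies
$$\int_{t_n}^{t_{n+1}}(b+x_a)\,dt=\kappa\delta .\tag{1}$$
Any initial integrator state is allowed. The intervals $T_n=t_{n+1}-t_n$ are at most
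$$\Delta=\frac{\kappa\delta}{b-c},$$
so $1/\Delta$ is the guaranteed firing rate.

### C. Problem Formulation

Set $(\mathbf D_\Lambda d)_n=\int_{t_n}^{t_{n+1}}x_d\,dt$. Direct inversion solves the linear system $(\mathbf D_\Lambda a)_n=\kappa\delta-bT_n$.

**Definition 1.** A generator is *stably decodable* at an operating point if there is $C$ such that, for every firing sequence of every admissible signal,
$$\|d\|_{\ell^r}\le C\|\mathbf D_\Lambda d\|_{\ell^r},\qquad d\in\ell^r,\quad r=2,\infty .\tag{2}$$

This implies uniqueness, the Riesz condition, and stability of least-squares inversion. By (1), any two admissible signals then satisfy
$$\|a-a'\|_\infty\le 2C(b+c)\sup_n|t_n-t_n'| .\tag{3}$$

## III. Recovery of SI Signals without Mixers

### A. Recovery and Stability

**Theorem 1.** There is a $G_\delta$ set $\mathcal G\subset W$, dense in every slice, whose members are stably decodable at every operating point with
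$$\frac{\kappa\delta}{b-c}\le\frac{T}{2N}.\tag{4}$$
For any compact set of operating points satisfying (4), stable decodability holds on an open subset of $W$ that is dense in every slice.

*Proof.* See Appendices A–E. ∎

One encoder thus separates $N$ generic generators. The need for distinct mixers in [1] is specific to passing every channel through a common baseband.

### B. Sharpness

**Theorem 2.** At every operating point violating (4), there is a nonempty open subset of $W$ on which two distinct admissible periodic signals share a firing sequence.

*Proof.* See Appendix F. ∎

Hence the stably decodable generators are dense in $W$ **if and only if** (4) holds.

Genericity cannot be dropped. Let $N=1$ and $H(2\pi k/T)=0$ for all integers $k\ne\pm m$, where $m\ge1$. Constant coefficients then produce a pure tone, whose integrals vanish on a suitable grid of step $T/(2m)$. So (2) fails when $\kappa\delta/b=T/(2m)$, and $C$ cannot stay bounded near such a generator.

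### C. Time-Invariant Front Ends

A prefilter $s$ replaces $h$ by $s*h$. As in [1], the amplitude bound applies to the encoder input.

**Theorem 3.** Let $N=1$, $h\in W$, and let $H$ have finitely many real zeros.

(a) For every compact set of operating points with $\Delta\le T/2$, some causal $s\in C_c^\infty$ makes $s*h$ stably decodable at all of them.

(b) If $H(0)=0$ and $\kappa\delta/b=T/2$, then $s*h$ violates (2) in both norms for every $s\in L^1$.

*Proof.* See Appendix G. ∎

In (b), $\Delta$ decreases to $T/2$ as $c\to0$. So when $H(0)=0$, the bound $T/2$ in (a) cannot be raised. The mixer of [1, Corollary 1] permits every $\Delta<T$ for finite-energy signals.

### D. Relation to Earlier Frameworks

For point samples, totally positive generators of Gaussian type allow any density above the coefficient rate [6]. Odd generators have non-uniqueness sets of density $2N/T$ [7]. That obstruction rests on symmetry, whereas Theorem 2 survives all small perturbations.

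The factor two is familiar from Whitney–Takens embedding. It appears in Sauer's theorem on interspike intervals of finite-dimensional attractors [8] and in mean dimension theory [9], where the observable is a generic nonlinear function. Here the encoder is fixed and only a linear generator varies. Spikes congruent modulo $T$ see the same generator values, so their equations cannot be perturbed independently. Most of our proof handles these coincidences. For bookkeeping we borrow the Schanuel-type inequality for generic functions of Zilber and Wilkie [10], [11]. Stability is obtained by Beurling's method of weak limits.

## IV. Quantization Analysis

Suppose the decoder knows $t_0$, but knows each interval only to within $\varepsilon$. Summing intervals may then misplace $t_n$ by $|n|\varepsilon$. A signal can help correct this only while it is present. We call $a$ *$(L,\eta)$-persistent* if any $L$ consecutive coefficient vectors include one of norm at least $\eta>0$.

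### A. Drift behind a Low-Pass Filter

For $N=1$, the front end of [1] maps the coefficients $e^{j\omega kT}$, $|\omega|<\pi/T$, to the input $R(\omega)e^{j\omega t}/T$. Assume that $R$ is continuous and nowhere zero on the band.

**Proposition 1.** For this front end and any operating point, there is a persistent $a$ with the following property. For every $\varepsilon>0$ there is $a'$ such that both inputs are admissible, $t_0=t_0'$ and $\sup_n|T_n-T_n'|\le\varepsilon$, yet the mean square of $a-a'$ is at least that of $a$.

*Proof.* Choose $0<\omega<\pi/T$, and let $a$ produce $y(t)=(c/2)\cos\omega t$. For small $\sigma>0$, the input
$$\frac{y(t/(1+\sigma))-b\sigma}{1+\sigma}$$
is admissible and fires at $(1+\sigma)t_n$, where $t_0=0$. Its coefficients $a'$ are a constant plus a tone of frequency $\omega/(1+\sigma)$. They are therefore uncorrelated with $a$. ∎

These signals have infinite energy, so this does not contradict the quantization theorem of [1].

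### B. Self-Synchronization of the Direct Encoder

**Theorem 4.** The set $\mathcal G$ can be chosen with the following further property. Let $\mathbf h\in\mathcal G$, let $\Delta<T/(2N+2)$, and fix $(L,\eta)$. There are $C,\varepsilon_0>0$ such that, if $x_a,x_{a'}$ are admissible, $a$ is $(L,\eta)$-persistent, $t_0=t_0'$, and $\sup_n|T_n-T_n'|\le\varepsilon\le\varepsilon_0$, then
$$\sup_n|t_n-t_n'|+\|a-a'\|_\infty\le C\varepsilon .$$

*Proof.* See Appendix H. ∎

With $B$-bit uniform interval quantization and large $B$, every admissible signal consistent with the record therefore has coefficient error $O(2^{-B})$, uniformly in time. No stochastic error model is needed.

Timing recovery from excess bandwidth is classical in communications [12], and [13] estimates a timing offset from IF-TEM pilots. Theorem 4 needs no pilots and covers worst-case drift.

## V. Conclusion

For generic generators, a bare IF-TEM stably recovers SI signals at twice the coefficient rate, and this threshold is sharp. Above $2N+2$ spikes per period, it also stays synchronized with persistent signals, which the low-pass architecture cannot guarantee. Our constants come from compactness, and estimating them remains open. We do not claim that the rate in Theorem 4 is optimal.

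## Appendix: Proofs

We take $T=1$, divide signals by $b$, and put $\vartheta=\kappa\delta/b$ and $\gamma=c/b$. Dot products are bilinear.

### A. Regular Generators

Let $S=K+\frac12$ with an integer $K\ge2$, and let $\mathbf h$ be smooth and supported in $[0,S]$. Put
$$\mathbf G(t)=\int_{-\infty}^t\mathbf h,\qquad \mathbf w=\mathbf G(S),\qquad \mathbb F=\mathbb Q(\mathbf w).$$
The *class* of a time is its residue $u\in[0,1)$ modulo one. Let $\mathbf g_u,\mathbf g_u'\in\mathbb R^{m_u}$ list the values of $\mathbf G$ and $\mathbf h$ on $(u+\mathbb Z)\cap(0,S)$. The *data* of $u$ are the $2m_u+1$ numbers $(u,\mathbf g_u,\mathbf g'_u)$.

Let $F\subset\mathbb C$ be generated over $\mathbb F$ by the data of a finite set $\mathcal U$ of classes and finitely many other numbers. Its *excess* is
$$\operatorname{trdeg}_{\mathbb F}F-2\sum_{u\in\mathcal U}m_u .$$
Adjoining a class whose data satisfy $r$ independent affine equations over $F$ adds at most $1-r$ to the excess.

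We call $\mathbf h$ *regular* if:

- **(R1)** Every excess is nonnegative.
- **(R2)** For distinct $u_1,\dots,u_N\in(0,1)$, the vectors $\mathbf G(u_i)$ are independent. The same holds for the reversed generator $\mathbf h(S-t)$.

**Lemma 1.** Given $\mathbf h_0$ in a slice and $\varepsilon>0$, for all large $K$ the slice contains an integer shift of a regular generator within $\varepsilon$ of $\mathbf h_0$.

*Proof.* Enlarge the prescribed frequency set $\mathcal C$ to be symmetric and contain $0$. This fixes $\mathbf w$. Let $\phi$ be smooth, positive on $(0,S)$ and zero elsewhere. Approximate, shift, and correct the Fourier values by a small function supported in $(1,S-1)$. We may then assume that $\mathbf h_0$ is smooth, is supported in $[0,S]$, and is a small nonzero multiple of $\phi(t)(1,t,\dots,t^{N-1})$ on $[0,1]\cup[S-1,S]$.

Consider $\mathbf h=\mathbf h_0+\phi\mathbf f$, where $\mathbf f$ lies in the Fréchet space of smooth maps on $[0,S]$ with $\widehat{\phi\mathbf f}=0$ on $\mathcal C$. For small $\mathbf f$, every nontrivial combination of the components of $\mathbf h/\phi$ has at most $N-1$ zeros in either end interval. Rolle's theorem gives (R2).

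If (R1) fails, the data of some distinct classes $u_1,\dots,u_M$ lie on a variety $V$ over $\mathbb F$ of dimension less than $2\sum m_{u_i}$. There are countably many such $V$. Cover the tuples of distinct classes by countably many small compact boxes $Q$, each coordinate being either fixed at $0$ or $\frac12$ or avoiding both. For fixed $(V,Q)$, the offending $\mathbf f$ form a closed set.

Over $Q$, the points $u_i+k\in(0,S)$ range over disjoint compact intervals. Add to $\mathbf G$ a function in $C_c^\infty(0,S)$ that equals an arbitrary affine function near each interval. Let it depend linearly on these $2\sum m_{u_i}$ parameters, and adjust it elsewhere so that its transform vanishes on $\mathcal C$. An offending parameter vector is a smooth function of a real point of $V$, so such vectors form a null set. Thus the closed set has empty interior, and Baire's theorem finishes the proof. ∎

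### B. Solutions and States

In Appendices B–D, fix a regular generator, any $\vartheta>0$, and $\tau<1/(2N)$. A *train* is an increasing sequence $t_n\to\pm\infty$ with gaps at most $\tau$. Let $u_n$ be the class of $t_n$.

A *solution* is a complex pair $(\mu,a)$, with no growth restriction, such that
$$\int_{t_n}^{t_{n+1}}(\mu+x_a)=\mu\vartheta\quad\text{for all }n .$$
Let $A_n(a)$ list the *active* coefficients $a[k]$, those with $0<t_n-k<S$, ordered by $t_n-k$. Then $(\mu,a)$ is a solution exactly when there are numbers $\psi_n$ satisfying
$$\mu u_n+A_n(a)\cdot\mathbf g_{u_n}+\psi_n=0,\tag{5}$$
$$\psi_{n+1}-\psi_n=\mu\big(\lfloor t_{n+1}\rfloor-\lfloor t_n\rfloor-\vartheta\big)+\sum_{t_n-S<k\le t_{n+1}-S}\mathbf w\cdot a[k].\tag{6}$$
We regard $\psi$ as part of the solution. The coefficients of (6) contain no class data.

An *arc* is a closed arc $I\subset\mathbb R/\mathbb Z$ of length $N\tau<\frac12$. It misses $0$ or $\frac12$. The reversal $t\mapsto S-t$ preserves regularity and exchanges these two classes. When treating one arc, we may therefore assume $I\subset(0,1)$.

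Take consecutive half-open subintervals $I_1,\dots,I_N$ of $I$, each of length $\tau$, and *select* a spike in each $I_i+k$. By (R2), the selected spikes in $(k,k+1)$ determine $a[k]$ rationally from their class data, $\mu$, $\psi$ and the earlier coefficients. We call this *the recursion*.

In particular, a solution with $\mu=0$ and $A_n(a)=0$ vanishes to the right and, by reversal, to the left. So the *state* $(\mu,A_n(a))$ determines the solution. Let $Z_n$ be the space of states at $t_n$.

We will study two configurations.

- **(I)** There are solutions $(1,a)$ and $(0,d)$ with $d\ne0$.
- **(II)** There is a solution $(1,a)$ with every $A_n(a)\neq0$, and a sequence $d$ with
$$\int_{t_n}^{t_{n+1}}x_d=x_a(t_{n+1})-x_a(t_n).\tag{7}$$

In (II), $d$ satisfies (5)–(6) with $\mu=0$, except that the right side of (5) becomes $A_n(a)\cdot\mathbf g'_{u_n}$. Both configurations survive reversal, with $d$ negated in (II). In both, each spike imposes two independent affine equations on its class data.

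**Lemma 2.** A train carrying (I) or (II) has finitely many classes.

*Proof.* Suppose $M$ classes occur in a bounded time interval. By averaging, some arc contains at most $N\tau M$ of them. Adjoin these classes, $\vartheta$, and the first values of $\psi$ for $a$ and $d$. Also adjoin those $a[k],d[k]$ that are active in the interval but for which $[k,k+1]$ is not contained in it. The excess is at most $N\tau M+C(N,K)$.

By the recursion, the field now contains every coefficient and every $\psi_n$ used in the interval. Each remaining class lowers the excess by at least one. Hence (R1) gives $(1-2N\tau)M\le C(N,K)$. ∎

**Lemma 3.** Consider all trains with classes in a fixed finite set. Let $z$ be the largest dimension of a state space containing a state with $\mu=1$. A train whose state spaces are of this kind and dimension has only finitely many distinct state spaces.

*Proof.* Let $Z_n^j$ be the space of states of solutions on $[t_{n-j},t_{n+j}]$. It depends only on $u_{n-j},\dots,u_{n+j}$. Since local solution spaces are finite-dimensional, $Z_n^j$ decreases to $Z_n$.

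Suppose that for every $j$ some $n$ has $Z_n^j\ne Z_n$. A diagonal subsequence of these blocks gives a train for which every $Z_0^j$ has dimension above $z$ and contains a state with $\mu=1$. The same then holds for $Z_0$, a contradiction. So $Z_n=Z_n^j$ for one $j$ and all $n$. ∎

### C. Repeated Classes

Consider a periodic train, $t_{n+q}=t_n+p$ with $p\in\mathbb N$. Fix an arc $I\subset(0,1)$ and a periodic selection. Let $\mathcal B$ be the set of classes in $I$ occurring at least twice per period, and let $n_1$ count those in $I$ occurring once. Write the excess of the field $F_0$ generated by the data of $\mathcal B$ as $|\mathcal B|-f$. By (R1),
$$0\le f\le|\mathcal B| .\tag{8}$$

For $\lambda\ne0$, impose $\mu=0$, $a[k+p]=\lambda a[k]$ and $\psi_{n+q}=\lambda\psi_n$. Let $\mathbf M_\lambda$ be the matrix of all equations (6), together with (5) at the selected spikes with class in $\mathcal B$. For $\lambda=1$, append the column that multiplies $\vartheta$ when $\mu=1$.

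**Lemma 4.** $\operatorname{trdeg}_{F_0}F_0(\lambda)+\dim\ker\mathbf M_\lambda\le n_1+f+1$.

*Proof.* Let $e$ be the left nullity of $\mathbf M_\lambda$. Apart from the appended column, there are $pN+q$ columns and at least $pN+q-n_1$ rows. So the kernel has dimension at most $n_1+e$, plus one if $\lambda=1$.

Write $\mathbf g=(\mathbf g_u)_{u\in\mathcal B}\in\mathbb C^m$. It suffices to prove
$$\operatorname{trdeg}_{\mathbb F(\lambda)}\mathbb F(\lambda,\mathbf g)\le m-e .\tag{9}$$
Indeed, the excess of $F_0(\lambda)$ is then at most $|\mathcal B|-e+1$, and at most $|\mathcal B|-e$ if $\lambda=1$.

The rows (6) are independent for every $\mathbf w$. We may assume $e\ge1$, so some row (5) is present.

We first bound $e$. It is at most the nullity of the square system that uses all selected spikes and no appended column. Take a selected spike $t_n\in I_i+k$ and consider these $m_{u_n}-N+i$ functionals:

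- the number $\psi_n$;
- the active scalar coefficients outside $a[k]$;
- the numbers $a[k]\cdot\mathbf G(u')$ for the $i-1$ earlier selected spikes $k+u'$.

If they vanish on a kernel vector, the remaining selected spikes in $(k,k+1)$ and (R2) give $a[k]=0$. The recursion and $\lambda\neq0$ then force the whole vector to vanish. Thus $e\le m_{u_n}-N+i$. In the interleaved notation $\alpha_{Nk+l}=a_l[k]$, this says that $\alpha_{Nk+i-j}$ is active at $t_n$ for $0\le j<e$.

Now treat $\mathbf g$ as a variable and replace $\mathbf w$ by $\zeta\mathbf w$. The columns for $a$ are linear in $(\mathbf g,\zeta)$, and the other columns are constant. Hence the pairs $(\mathbf g,\zeta)$ with left nullity at least $e$ form an algebraic cone over $\mathbb F(\lambda)$.

For $v\in\mathbb C^e$, take $\zeta=0$ and choose $\mathbf g$ so that, in each row (5),
$$A_n(a)\cdot\mathbf g_{u_n}=\sum_{j=0}^{e-1}v_j\,\alpha_{Nk+i-j}.$$
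Set unused entries to zero. This is consistent because the class determines $i$, and it defines an $e$-dimensional subspace.

At such a point, a left null vector is determined by its entries on the rows (5). These entries form a dependence among rows of the $pN\times pN$ matrix of convolution by $v$. For $v\ne0$, that matrix has nullity at most $e-1$, since its kernel solves a recurrence of order at most $e-1$.

The cone therefore meets the subspace only at the origin, so its dimension is at most $m+1-e$. Its section $\zeta=1$ has dimension at most $m-e$, which proves (9). ∎

**Lemma 5.** Suppose the solution space of a train has dimension $z\ge2$ and contains a solution with $\mu=1$. Suppose also that there are finitely many pairs $(u_n,Z_n)$. Then $z=2$, the class $u_n$ determines $Z_n$, and the number $M$ of classes satisfies $(1-2N\tau)M\le1$.

*Proof.* Give a class weight $\rho(u)=z-1$ if it occurs with only one state space, and $\rho(u)=z$ otherwise. We claim that every arc satisfies
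$$\rho(I^c)\le\rho(I)+1 .\tag{10}$$

Form a graph whose vertices are the pairs $(u_n,Z_n)$ and whose edges are the steps $n\to n+1$. The equations on the two sides of a spike share only its state. Hence every walk defines a train with a $z$-dimensional space of solutions having the prescribed state spaces.

Choose a vertex visited infinitely often as $n\to-\infty$, and a shortest closed walk through it. Repeating this cycle gives a periodic train with no repeated vertex within a period. Define $\mathcal B,n_1,f$ for that train. Every class in $\mathcal B$ has weight $z$, and some walk from the cycle visits all vertices.

The shift $\mathcal S$ by one period acts invertibly on the $z$-dimensional solution space and preserves $\mu$. Choose a basis with $\mu(y_i)=0$ for $i<z$, $\mu(y_z)=1$, and
$$\mathcal Sy_i=\sum_{j\le i}\lambda_{ij}y_j,\qquad\lambda_{zz}=1 .$$
Replace $y_i$ by $\sum_{j\le i}\xi_{ij}y_j$. Here $\xi_{zz}=1$, and the other $\nu=z(z+1)/2-1$ entries are algebraically independent over all previous numbers. The triangular form persists. By (R1), a field containing the new basis and all class data has excess at least $\nu$.

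Build such a field in the following order.

| Quantities adjoined | Excess added is at most |
|---|---|
| The classes in $\mathcal B$ | $\lvert\mathcal B\rvert-f$ |
| The $\lambda_{ij}$ with $j<i$ | $z(z-1)/2$ |
| $(\lambda_{ii},y_i)$ for $i<z$, then $(\vartheta,y_z)$ | $z(n_1+f+1)$ |
| The other $n_1$ cycle classes in $I$ | $n_1(1-z)$ |
| The $n_0$ classes in $I$ off the cycle | $n_0$ |
| The classes outside $I$ | $-\rho(I^c)$ |

The third row follows from Lemma 4, since each $y_i$ solves an inhomogeneous system with matrix $\mathbf M_{\lambda_{ii}}$. The appended unknown is $\vartheta$ for $i=z$ and zero otherwise. The fourth row uses the $z$ independent equations (5) at a spike.

Before the last row, the recursion puts the continuation of every $y_i$ through all vertices into the field. The rank of the equations (5) for a class is the dimension of the sum of its state spaces. This is at least $\rho(u)+1$, which gives the last row.

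Summing and using (8),
$$\rho(I^c)\le1+|\mathcal B|+(z-1)f+n_1+n_0\le1+z|\mathcal B|+n_1+n_0\le1+\rho(I).$$

Given a class $u$, choose two disjoint arcs that miss it. The lighter one satisfies $\rho(I^c)-\rho(I)\ge\rho(u)$. By (10), all weights equal one, which gives the first two assertions. Averaging (10) over arcs gives the third. ∎

### D. Excluding the Two Configurations

**Proposition 2.** Let $M_0=\lfloor1/(1-2N\tau)\rfloor$ and $P=M_0!$. If $K\ge P+2M_0+1$, no train carries (I) with $a,d$ real and bounded.

*Proof.* Suppose one does. Apply Lemmas 2, 3 and 5, first to a train of maximal dimension. That dimension is two, so the given train is itself maximal. It therefore has at most $M_0$ classes, and $u_n$ determines $Z_n$.

Any $M_0+1$ consecutive spikes contain a *return* $t_{n'}=t_n+p$ with integer $1\le p\le M_0$. Since $Z_{n'}=Z_n$, there are real $\lambda\ne0$ and $\sigma$ with
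$$d[k+p]=\lambda d[k],\qquad a[k+p]=a[k]+\sigma d[k],\qquad t_n-S<k<t_n .\tag{11}$$
In this window $d$ has no $p$ consecutive zeros, since otherwise $A_n(d)=0$. Iterating (11) gives
$$d[k+P]=\lambda'd[k],\qquad a[k+P]=a[k]+\sigma'd[k],\qquad t_n-S<k<t_n-P,$$
where $\lambda'=\lambda^{P/p}$, and $\sigma'=(P/p)\sigma$ if $\lambda=1$.

The windows of successive returns overlap in at least $M_0$ consecutive integers. So $(\lambda',\sigma')$ is the same for all returns, and the last relations hold on $\mathbb Z$. Boundedness of $d$ forces $\lambda=\pm1$ at every return. If $\lambda=1$, boundedness of $a$ forces $\sigma=0$.

Take a return with $q=n'-n$ minimal and repeat it periodically. Its $q$ classes are distinct. If $\lambda=-1$, replace $a$ by $a+\sigma d/2$. We obtain solutions $y_1,y_2$, with $\mu=0,1$, such that $\mathcal Sy_1=\lambda y_1$ and $\mathcal Sy_2=y_2$.

Multiply $y_1$ by a new transcendental. If $\lambda=1$, also add an independent transcendental multiple of $y_1$ to $y_2$. The excess of these solutions together with all class data is now at least $\nu$, where $\nu=2$ for $\lambda=1$ and $\nu=1$ for $\lambda=-1$.

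On the other hand, $pN+1$ numbers determine $y_2$, and they determine $\vartheta$ by summing (6) over a period. Also $pN+\nu-1$ numbers determine $y_1$, because (6) fixes its $\psi_0$ when $\lambda=-1$. Each class then lowers the excess by at least one. Hence $\nu\le2pN+\nu-q$, that is, $q\le2pN$. This contradicts $p\le q\tau<q/(2N)$. ∎

**Proposition 3.** If $\tau<1/(2N+2)$, no train carries (II).

*Proof.* Suppose one does. By Lemma 2 its classes form a finite set. Any train with $M$ classes has $M\tau\ge1$, so
$$(1-2N\tau)M\ge1/\tau-2N>2 .\tag{12}$$
By Lemmas 3 and 5, no train over this set carries (I), even with unbounded coefficients.

Consider the linear system for triples $(\mu,a,d)$ in which $(\mu,a)$ is a solution and (7) holds. Whenever it has a solution with $\mu=1$, its solution space is one-dimensional. The proof of Lemma 3 uses only linearity and locality, so $(u_n,A_n(a),A_n(d))$ takes finitely many values. Repeating a shortest return of these values gives a periodic instance of (II) in which no value recurs within a period.

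Give a class weight one if it occurs once per period, and two otherwise. The two equations at a spike have linear parts
$$(1,A_n(a),0),\qquad(0,A_n(d),-A_n(a)).$$
Since $A_n(a)\ne0$, two distinct states give rank at least three.

For an arc $I$, adjoin $\mathcal B$, then $(\vartheta,a)$, then $d$, each sequence with its $\psi$, and finally the other classes. Lemma 4 and (8) give
$$0\le|\mathcal B|-f+2(n_1+f+1)-n_1-\rho(I^c)\le2+\rho(I)-\rho(I^c).$$
Averaging over arcs contradicts (12). ∎

### E. Proof of Theorem 1

Fix a compact set $\mathcal P$ of operating points satisfying (4), and a point of a slice. By Lemma 1, choose a nearby regular $\mathbf h_*$ in that slice. Integer shifts only relabel coefficients.

*A priori bounds.* If a signal generated by $\mathbf h_*$ is constant on an interval avoiding $\frac12\mathbb Z$, its active vector $A$ vanishes. Otherwise each rational class $u$ there satisfies two independent equations over a fixed finitely generated field: $u$ is rational, and $A\cdot\mathbf g'_u$ equals that constant. Enough such classes would violate (R1).

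Equivalence of norms in finite dimension now gives $\|a\|_\infty\le C\|x_a\|_\infty$. This bound persists on a neighborhood $\mathcal N$ of $\mathbf h_*$.

After shrinking $\mathcal N$, all firing gaps over $\mathcal N\times\mathcal P$ are at most some $\tau<1/(2N)$. Otherwise, a limit of integer translates gives an admissible signal for $\mathbf h_*$ with a gap $1/(2N)$. By (1) and (4), this signal equals $-\gamma\neq0$ throughout the gap, which was just excluded.

*Uniform injectivity.* Choose a regular $\mathbf h_1\in\mathcal N$ in the slice, close to $\mathbf h_*$, with $K$ as in Proposition 2. Let $\mathbf D^1_\Lambda$ be the measurement operator formed with $\mathbf h_1$. We claim that
$$\|d\|_\infty\le C\|\mathbf D^1_\Lambda d\|_\infty\tag{13}$$
uniformly over firing sequences arising from $\mathcal P$ and generators near $\mathbf h_1$.

If not, take counterexamples whose generators tend to $\mathbf h_1$, with $\|d_j\|_\infty=1$ and measurements tending to zero. Translate and relabel so that $|d_j[0]|\ge\frac12$ and $t_0\in[0,1]$. The signal coefficients are bounded, and the gaps lie in $[\vartheta/2,\tau]$. A subsequence therefore converges termwise to a bounded instance of (I), contradicting Proposition 2.

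*The two norms.* The matrix $\mathbf D_\Lambda^1$ is banded. Apply (13) to $e^{-\epsilon|k-m|}d[k]$. For small $\epsilon$, the commutator term is $O(\epsilon)$ times the weighted norm of $d$ and can be absorbed. This gives
$$|d[m]|\le2C\sup_ne^{-\epsilon|t_n-m|}\,|(\mathbf D_\Lambda^1d)_n| .$$
Squaring and summing over $m$ gives the $\ell^2$ bound. Schur's test gives $\|\mathbf D_\Lambda-\mathbf D^1_\Lambda\|\le\|\mathbf h-\mathbf h_1\|_W$ in both norms. So (2) holds uniformly near $\mathbf h_1$.

The union of these neighborhoods is open and dense in every slice. Exhaust (4) by countably many compact sets and apply Baire's theorem in each slice. ∎

### F. Proof of Theorem 2

Choose large coprime $p,q$ with
$$\max\Big\{\frac1{2N},\frac{\vartheta}{1+\gamma}\Big\}<\frac pq<\frac{\vartheta}{1-\gamma},\qquad q\le2r,\quad r=pN-1 .$$
Put $\beta=q\vartheta/p$, so $|\beta-1|<\gamma$, and put $t_n=np/q$.

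For a smooth $p$-periodic $\mathbf P$, choose $\mathbf h_0\in C_c^\infty$ with $p$-periodization $\mathbf e_1/p+\epsilon\mathbf P'$. For $p$-periodic $a$ we have $x_a=\bar a+\epsilon P_a'$, where $\bar a$ is the mean of $a_1$ and
$$P_a(t)=\sum_{k=0}^{p-1}a[k]\cdot\mathbf P(t-k).$$
The $pq$ points $t_n-k$ are distinct modulo $p$. We can therefore prescribe the linear maps $a\mapsto P_a(t_n)$ and $a\mapsto P_a'(t_n)$ freely.

Let $\mathbf 1$ be the constant sequence $\mathbf e_1$, and let $d_0,\dots,d_{r-1}$ be a basis of $\{\bar a=0\}$. For $1\le n\le q$ and $1\le j<r$, prescribe
$$P_{\mathbf 1}(t_n)=P'_{\mathbf 1}(t_n)=P_{d_0}(t_n)=0,\qquad P'_{d_0}(t_n)=n^r,\qquad P_{d_j}(t_n)=n^j .$$
For small $\epsilon>0$, the sequence $a_0=(\beta-1)\mathbf 1$ satisfies $\|x_{a_0}\|_\infty<\gamma$. With $t_{q+1}=t_1+p$, the map
$$\Phi(a,d,t)=\Big(\int_{t_n}^{t_{n+1}}(1+x_a)-\vartheta,\ \int_{t_n}^{t_{n+1}}x_d\Big)_{n=1}^q$$
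vanishes at $(a_0,d_0,(np/q))$.

Its derivative there is onto. For $\dot a,\dot d$ in $\{\bar a=0\}$, it consists of the cyclic differences of
$$\beta\dot t_n+\epsilon P_{\dot a}(t_n),\qquad\epsilon n^r\dot t_n+\epsilon P_{\dot d}(t_n).$$
Constants may be added to either vector. Use $\dot t$ to prescribe the first. The second can then be changed by any polynomial in $n$ of degree below $2r$, hence arbitrarily, since $q\le2r$. This yields all pairs of vectors with zero sums. The directions $\dot a=\mathbf 1$ and $\dot d=\mathbf 1$ supply the two sums.

Both $\Phi$ and its derivative depend continuously on $\mathbf h\in W$. By the implicit function theorem, every $\mathbf h$ near $\mathbf h_0$ has a nearby zero, with $\|x_a\|_\infty<\gamma$ and $x_d\not\equiv0$. For small $\sigma\ne0$, the admissible signals $x_a$ and $x_{a+\sigma d}$ share a firing sequence. ∎

### G. Proof of Theorem 3

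(a) Let $X$ be the slice of generators whose transforms vanish at the zeros of $H$. The Wiener–Ditkin theorem [14] states that a closed ideal of $L^1(\mathbb R)$ with finite zero set contains every function whose transform vanishes on that set. So each $g\in X$ is an $L^1$ limit of functions $s*h$, with $s$ real and compactly supported.

Choose $\phi\in C_c^\infty$ with $g*\phi$ close to $g$ in $W$. Since
$$\|(g-s*h)*\phi\|_W\le2\|g-s*h\|_1\|\phi\|_W,$$
the set $C_c^\infty*h$ is dense in $X$. It therefore meets the open set of Theorem 1. An integer delay makes the filter causal.

(b) We use the classical horizontal chord argument. The function $y=\sum_k(s*h)(\cdot-k)$ is continuous and one-periodic, with mean zero. Hence $\varphi(t)=\int_t^{t+1/2}y$ satisfies $\varphi(t+\frac12)=-\varphi(t)$ and vanishes at some $t_0$.

The zero signal has firing sequence $\Lambda=t_0+\frac12\mathbb Z$, and $\mathbf D_\Lambda$ annihilates constant sequences. For the indicator $d$ of $\{1,\dots,M\}$, integrability of $s*h$ gives $\|\mathbf D_\Lambda d\|_2=o(\sqrt M)$. Both bounds in (2) fail. ∎

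### H. Proof of Theorem 4

Fix $(L,\eta)$ and a compact set of operating points with $\Delta<1/(2N+2)$. Construct $\mathbf h_1$ as in Appendix E, with $K\ge L$. Then persistence implies $A_n(a)\ne0$ for all $n$. Write $\zeta_n=t_n'-t_n$ and $E=\sup_n|\zeta_n|$, so that $|\zeta_{n+1}-\zeta_n|\le\varepsilon$.

We first show, without assuming $\zeta_0=0$, that there are $\sigma_0,C>0$ with
$$E\le\sigma_0\ \Longrightarrow\ E\le C\varepsilon,\tag{14}$$
uniformly for generators near $\mathbf h_1$.

Otherwise there are counterexamples with generators tending to $\mathbf h_1$, $E\to0$ and $\varepsilon/E\to0$. Translate and relabel so that $|\zeta_0|\ge E/2$ and $t_0\in[0,1]$. By (3), the sequences $(a'-a)/E$ are bounded. Along a subsequence they converge termwise to some $d$, while $a$ and the firing times converge and every $\zeta_n/E$ tends to the same $\sigma\ne0$. Subtracting the two instances of (1) gives
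$$\int_{t_n}^{t_{n+1}}x_{a'-a}=\int_{t_n}^{t_n'}(1+x_{a'})-\int_{t_{n+1}}^{t_{n+1}'}(1+x_{a'}).$$
Divide by $E$ and pass to the limit. Then $-d/\sigma$ satisfies (7) with a persistent $a$, contradicting Proposition 3. This proves (14).

Now let $\zeta_0=0$. We claim that $E\le\sigma_0$ for small $\varepsilon$ and generators close enough to $\mathbf h_1$. Otherwise, along counterexamples with $\varepsilon\to0$ and generators tending to $\mathbf h_1$, some index has $|\zeta_n|$ within $\varepsilon$ of $\sigma_0$. Recenter there and pass to a limit. This gives two admissible signals, one persistent, whose firing sequences differ by the constant $\pm\sigma_0$. That contradicts (14) with $\varepsilon=0$.

Thus $E\le C\varepsilon$, and (3) gives the coefficient bound. The conclusion holds on an open set dense in every slice. Intersecting $\mathcal G$ with countably many such sets covers all $(L,\eta)$ and all operating points with $\Delta<1/(2N+2)$. ∎
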